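# Free-configuration Biased Sampling: The Limits of Reweighting the kd-Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-configuration biased sampling draws points from the weighted leaves of a kd-tree that is cut at every collision-free sample. Its density is known to converge to the uniform density on the free space when the obstacle boundary has measure zero. We determine how much can be gained by changing the weights while keeping this cutting rule. The loss is the expected $L^1$ distance from the uniform density, summed over $n$ draws. The benchmark is the best weighting that knows the obstacles and $n$.

For every measurable free space of positive volume in the unit cube, in any dimension, we find the optimal loss up to absolute constants. The published weights are always within a factor $O(\sqrt{\log n})$ of it. This order is attained in every fixed dimension $d$, by a free space that depends on $n$ if $d\ge2$. A simpler rule, which discards its counts at each cut and knows neither the obstacles nor $n$, is always within an absolute constant factor. Finally, for a flat wall in dimension $d\ge2$, every weighting needs polynomially more collision checks to reach a given accuracy than an exhaustive grid scan.

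## I. Introduction

Bialkowski, Otte, and Frazzoli [1] proposed that a motion planner learn the free space in the kd-tree of its collision-free samples. Each leaf estimates its free volume from counts inherited from its ancestors, and is sampled in proportion to that estimate. Their corrected analysis [2] proves convergence to the uniform distribution. It gives no rate and does not ask whether other weights would do better.

This paper answers that question for each free space separately, in the spirit of instance optimality [3]. In cumulative expected $L^1$ error, no weighting gains more than a factor $O(\sqrt{\log n})$, even with complete knowledge of the obstacles. A gain of that order is sometimes possible. Up to a constant, all of the possible gain is obtained by removing the inheritance.

The closest quantitative results we know concern other models. Achddou et al. [4] give nearly matching minimax bounds for exact rejection sampling from Hölder densities bounded away from zero, which excludes obstacles. Lu et al. [5] bound the regret of adaptive importance sampling against the best weights on a fixed partition, and leave the analysis of their growing tree open. Binev and DeVore [6] compute near-best approximation trees when local errors can be evaluated and cells can be cut at will. Here local errors are hidden, and a cell is cut only when a free point is found in it.

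We borrow several tools. Our local error is the Gini impurity, and Lemma 2 is a comparison of the kind used in cost-complexity pruning [7]. The continuous-time viewpoint and the form of the test function in Lemma 11 come from the analysis of partial match queries [8]. That lemma also uses the standard change of measure for branching random walks [9].

## II. Algorithm

Let $S=[0,1]^d$ be partitioned into a measurable free space $S_F$ and an obstacle space $S_O$. Let $\varphi$ be the volume of $S_F$. We assume $0<\varphi<1$, since both rules below have zero error when $\varphi=1$.

Each node $v$ of the kd-tree has a box-shaped cell with free volume $a_v$, obstacle volume $b_v$, and total volume $A_v=a_v+b_v$. Its children are $v0$ and $v1$. The root has cell $S$ and depth $0$. We write $u\prec v$ when $u$ is a strict ancestor of $v$, and $u\preceq v$ to allow equality.

A *tree sampler* starts from the root and repeats the following *draw*.

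1. Choose a leaf $v$ with probability proportional to a weight $M_v\ge0$.
2. Generate a uniform point $x$ in its cell and check it for collision.
3. If $x\in S_F$, cut $v$ by an axis-normal hyperplane through $x$. The axes alternate cyclically with depth.

The weights may depend on the entire past, on independent randomness, on $S_F$, and on the total number of draws.

Let $c_v$ count the collisions drawn from $v$ so far while it was a leaf. We study two rules of the form
$$M_v=A_v\frac{F_v}{T_v},\qquad T_v=F_v+H_v+c_v .$$

| Rule | $F_v$ | $H_v$ |
|---|---|---|
| inheriting | $\sum_{u\prec v}A_v/A_u$ | $\sum_{u\prec v}c_uA_v/A_u$ |
| resetting | $1$ | $0$ |

The inheriting rule is the algorithm of [1], [2] with its recurrences unrolled. As in the text and proofs of [2], the identity for $M_v$ is maintained after failed draws too. The resetting rule is simply $M_v=A_v/(1+c_v)$. The weight of the root has no effect, so we give it $F=1$ and $H=0$ under both rules.

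## III. Analysis

Let $f_k$ be the density of draw $k$ given the past and the current weights, and let
$$e_k=\|f_k-\mathbf 1_{S_F}/\varphi\|_1,\qquad R_n=\sum_{k=1}^n\mathbb E e_k .$$
Let $K_n$ be the expected number of collisions in $n$ draws. Draw $k$ collides with conditional probability at most $e_k/2$, so $2K_n\le R_n$.

We write $R_n^{\rm inh}$ and $R_n^{\rm res}$ for the two rules, and $R_n^*$ for the infimum over all tree samplers on the given free space. We will compare all three with one geometric quantity.

The symbol $\lesssim$ hides an absolute constant, and $\lesssim_d$ hides a constant depending only on $d$. We drop the subscript when only one node is under discussion.

Whatever the weights, the point that cuts a node is uniform in the free part of its cell. We may therefore generate all cuts in advance, obtaining an infinite random tree $\mathcal T$. Given $\mathcal T$, independent coins with success probability $a_v/A_v$ decide which draws from $v$ are free. Every tree sampler reveals a finite subtree of $\mathcal T$.

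Let $\mathbb E_v$ denote expectation given the cuts at the strict ancestors of $v$. Define
$$I_v=\frac{a_vb_v}{A_v},\qquad s_v=\frac{A_v}{a_v^2},\qquad\text{so that}\quad I_vs_v=\frac{b_v}{a_v}.$$
Here $I_v$ measures the error of leaving $v$ uncut, and $b_v/a_v$ is the mean number of collisions needed to cut it. Thus $s_v$ is a break-even time.

For the children of $v$, put $U_i=a_{vi}/a_v$, $\alpha_i=A_{vi}/A_v$, and $\beta_i=b_{vi}/b_v$, with $\beta_i=1/2$ if $b_v=0$. Let $U^*=\max(U_0,U_1)$.

**Proposition 1.** Under $\mathbb E_v$, the fraction $U_0=1-U_1$ is uniform on $(0,1)$. Moreover,
$$I_{v0}+I_{v1}\le I_v,\qquad s_{vi}\le s_v/U_i^2,\qquad \alpha_iI_{vi}=U_i\beta_iI_v, \tag{1}$$
and $\mathbb E\sum_{\operatorname{depth}v=k}a_v^2=\varphi^2(2/3)^k$.

*Proof.* The cutting coordinate has a continuous distribution function, and $U_0$ is that function evaluated at the coordinate. The first inequality holds because $ab/(a+b)$ is concave and homogeneous of degree one. The other relations follow from the definitions and $\mathbb E(U_0^2+U_1^2)=2/3$. ∎

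For $t>0$ we distinguish two sets of nodes:

- $G_t$ contains the nodes $v$ with $s_u<t$ for all $u\preceq v$.
- $\partial_t$ contains the nodes outside $G_t$ whose strict ancestors all lie in $G_t$.

Since $s_v\ge1/a_v$, every node of $G_t$ has $ta_v>1$. Proposition 1 then gives $\mathbb E|G_t|<\infty$, so the cells of $\partial_t$ almost surely partition $S$. Set
$$\Lambda(t)=t\,\mathbb E\sum_{w\in\partial_t}I_w,\qquad \Gamma(t)=\mathbb E\sum_{v\in G_t}\frac{b_v}{a_v}.$$
Increasing $t$ refines $\partial_t$, so $\Lambda(t)/t$ is nonincreasing by (1).

**Lemma 2.** Every tree sampler satisfies
$$K_n+t\varphi\,\mathbb Ee_{n+1}\ge\Lambda(t)\quad\text{for all }t>0,\qquad R_n\ge\tfrac23\Lambda(n/\varphi).$$

*Proof.* A draw from $v$ collides with probability $b/A$ and cuts $v$ with probability $a/A$. Hence $K_n$ is the expected sum of $b_v/a_v$ over the nodes cut in the first $n$ draws.

Let $P_n$ be the sum of $I_v$ over the leaves after these draws. A node $w\in\partial_t$ that has been cut satisfies $tI_w\le b_w/a_w$. Every other node of $\partial_t$ lies at or below a current leaf. By (1),
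$$\Lambda(t)\le K_n+t\,\mathbb EP_n .$$

A density with constant value $\rho/\varphi$ on a leaf has error $(a|\rho-1|+b\rho)/\varphi\ge\min(a,b)/\varphi\ge I/\varphi$ there. As $P_n$ is nonincreasing, $P_n\le\varphi e_k$ for every $k\le n+1$. Taking $k=n+1$ proves the first claim. Averaging over $k\le n$ with $t=n/\varphi$ gives $\Lambda(n/\varphi)\le K_n+R_n\le\frac32R_n$. ∎

For the upper bounds we run either rule in continuous time. Each leaf has its own clock and is drawn at rate $M_v$, which leaves the law of the sequence of draws unchanged. Let $\rho_\tau(x)=F_v/T_v\le1$, where $v$ is the leaf containing $x$ at time $\tau$. Define
$$D(\tau)=\|\rho_\tau-\mathbf 1_{S_F}\|_1,\qquad X(t)=\int_0^tD(\tau)\,d\tau .$$

**Lemma 3.** Both rules satisfy $R_n\le6\,\mathbb EX(5n/\varphi)$.

*Proof.* Put $t=5n/\varphi$. The total rate $W=\int\rho_\tau$ satisfies $|W-\varphi|\le D$. If $W_k,D_k$ are the values just before draw $k$, it follows that $e_k\le2D_k/W_k$.

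Condition on the sequence of draws. The waiting times are $\zeta_k/W_k$, where the $\zeta_k$ are independent unit exponentials. The event $\mathcal E=\{\sum_{k\le n}\zeta_k\le4n\}$ has probability at least $3/4$.

If draw $n$ occurs by time $t$, then $X(t)\ge\frac12\sum_{k\le n}e_k\zeta_k$. Otherwise, on $\mathcal E$, we have $X(t)\ge\int_0^t(\varphi-W)\,d\tau\ge n$. Since $e_k\le2$, in both cases
$$X(t)\ge\tfrac12\sum_{k\le n}e_k\min(\zeta_k,1)\mathbf 1_{\mathcal E}.$$
Finally, $\mathbb E[\min(\zeta_k,1)\mathbf 1_{\mathcal E}]\ge1-e^{-1}-\frac14>\frac13$. ∎

From here through Lemma 9, fix $t>\varphi^{-2}$, so that the root belongs to $G_t$. Let $h_v=\sum_{u\preceq v}1/A_u$ for the inheriting rule and $h_v=1/A_v$ for the resetting rule. In both cases,
$$A_vh_v\ge\max(1,F_v),\qquad h_v\le h_{vi}\le h_v+1/A_{vi},\qquad F_{vi}\ge\alpha_i. \tag{2}$$
Define
$$y_v=\min\bigl(t,\sqrt{2th_v}\bigr),\qquad \xi_v=a_vy_v,\qquad q_v=\min(1,\xi_v).$$
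The value $y_v$ is nondecreasing along each path. For $v\in G_t$ we have $ta_v>1$ and $ta_v^2h_v\ge t/s_v>1$, so $\xi_v>1$.

**Lemma 4.** Given $\mathcal T$ and the history up to the creation of $v$, the probability that $v$ is cut by time $t$ is at most $q_v$. The expected value of $c_v$ at time $t$ is at most $q_vb_v/a_v$.

*Proof.* Let $N$ count the draws from the leaf $v$ by time $t$, and put $\mu=Ah\ge1$. After $j$ collisions its rate is at most $A/(1+j/\mu)$, by (2). Therefore
$$At\ge\mathbb E\sum_{j=0}^{N-1}\Bigl(1+\frac j\mu\Bigr)\ge\mathbb E\max\Bigl(N,\frac{N^2}{2\mu}\Bigr).$$
This gives $\mathbb EN\le Ay$. The probability of a cut is $(a/A)\mathbb EN\le\xi$, and the expected number of collisions is $b/a$ times that probability. ∎

Lemma 4 lets us replace the clocks by a simpler process. Given $\mathcal T$, declare each node *open* with probability $q_v$, independently, and *closed* otherwise. Let $\mathcal B$ consist of the nodes whose strict ancestors are all open. Write $\mathcal B^\circ$ for its open nodes and $\partial\mathcal B$ for its closed nodes. Given $\mathcal T$, the sampler creates $v$ by time $t$ with probability at most
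$$\pi_v=\prod_{u\prec v}q_u=\mathbb P(v\in\mathcal B\mid\mathcal T).$$

Applying $q\le ta$ to a node and to its parent gives
$$\mathbb E\,\#\{v\in\mathcal B^\circ:\operatorname{depth}v=k\}\le(t\varphi)^2(2/3)^{k-1}\qquad(k\ge1). \tag{3}$$
Hence $\mathbb E|\mathcal B|<\infty$, and $\partial\mathcal B$ partitions $S$. Since $G_t\subseteq\mathcal B^\circ$, this partition refines $\partial_t$.

All errors will be charged to the finite quantity
$$Z=\mathbb E\sum_{v\in\mathcal B}z_v,\qquad z_v=b_vy_v\min(1,\xi_v^{-1/2}).$$
Closed nodes have $\xi<1$ and thus $z=by$. Every node satisfies
$$\frac ba\,q\,(1+\sqrt\xi)\le2z. \tag{4}$$

**Proposition 5.** Let $g_v\ge0$ be bounded and let $\mathcal P$ be a class of nodes. Suppose that $g_v$ and the membership of $v$ in $\mathcal P$ are determined by the cuts at its strict ancestors. Suppose also that $g_{v0}+g_{v1}\ge g_v$ always, and that $g_{v0}+g_{v1}\ge(1+\gamma)g_v$ when $v\in\mathcal P$ and $U^*\le3/4$, where $\gamma>0$. Then
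$$\mathbb E\sum_{v\in\mathcal B^\circ\cap\mathcal P}g_v\le\frac2\gamma\,\mathbb E\sum_{v\in\partial\mathcal B}g_v .$$

*Proof.* The sum of $g_{v0}+g_{v1}-g_v$ over $\mathcal B^\circ$ telescopes to at most $\sum_{\partial\mathcal B}g_v$. At each node, $U^*\le3/4$ has probability $1/2$ given the earlier cuts and membership in $\mathcal B^\circ$. ∎

**Lemma 6.** Both rules satisfy $\mathbb EX(t)\lesssim Z$.

*Proof.* A leaf contributes $bF/T+aH/T+ac/T$ to $D$. We integrate the three terms separately, using that collisions occur at rate $bF/T$ and the cut occurs at rate $aF/T$.

*First term.* Its expected integral is the expected number of collisions by time $t$. By Lemma 4 and (4), this is at most $\mathbb E\sum_v\pi_vq_vb_v/a_v\le2Z$.

*Second term.* Given the history up to the creation of $v$, its expected integral is $H_v/F_v$ times the probability of a cut. If $p$ is the parent of $v$, then $H_v/F_v\le\sum_{u\preceq p}c_uA_p/A_u$. The total is therefore at most
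$$2\,\mathbb E\sum_uc_u\sum_{\substack{p\succeq u\\ p\text{ cut by time }t}}\frac{A_p}{A_u}\ \le\ 2\,\mathbb E\sum_u\pi_uq_u\frac{b_u}{a_u}\Bigl(1+\sum_{k\ge1}Q_k(u)\Bigr).$$
Here $Q_k(u)$ is the sum of $q_pA_p/A_u$ over the nodes $p$ lying $k$ levels below $u$. The inequality uses Lemma 4 at $p$ and then at $u$, noting that $c_u$ is fixed before any strict descendant is created.

For these nodes $p$, (2) gives $h_p\le h_u+k/A_p\le(k+1)h_uA_u/A_p$. Hence
$$Q_k(u)\le\xi_u\sqrt{k+1}\sum_p\frac{a_p}{a_u}\sqrt{\frac{A_p}{A_u}} .$$
By Cauchy–Schwarz, $\mathbb E_v\sum_iU_i\sqrt{\alpha_i}\le\sqrt{2/3}$ at every node. The last sum thus has conditional mean at most $(2/3)^{k/2}$. Since also $Q_k\le1$, and $\min(1,x)\le\sqrt x$,
$$\mathbb E_uQ_k(u)\le\sqrt{\xi_u}\,(k+1)^{1/4}(2/3)^{k/4}.$$
Summing over $k$ and applying (4) bounds the second term by $O(Z)$.

*Third term.* The integrand is at most $a$, and it stays zero unless the first draw from the node collides. Given the history up to the node's creation, its expected integral is therefore at most $ta\cdot b/A=tI$. This expected integral also equals $\mathbb E[c/F;\text{ cut by time }t]$, which is at most $b/(aF)$.

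The root thus contributes at most $b/a\le z$. Using $F_{pi}\ge\alpha_i$, the remaining nodes contribute at most $\mathbb E\sum_{p\in\mathcal B^\circ}\Delta_p$, where
$$\Delta_p=\mathbb E_p\sum_iI_{pi}\min(t,s_p/U_i^2).$$
Put $\hat y=\min(t,\sqrt{t/A})\le y$. The variable $\min(U_0,U_1)$ has density $2$ on $(0,1/2)$, so (1) gives
$$\Delta\le I\min(t,4\sqrt{ts})\le4b\hat y .$$
There are three cases for the node $p$.

- If $\xi\le2$, then $\Delta\le4by\lesssim z$.
- If $\xi>2$ and $b\ge a$, use $I_{pi}\le aU_i$ to get
$$\Delta\le2a\int_0^1u\min(t,s/u^2)\,du\le as\bigl(1+\ln_+(t/s)\bigr).$$
Here $as\le2b/a$ and $t/s\le\min(ta,2ta^2h)\le\xi^2$. Hence $\Delta\lesssim(b/a)\sqrt\xi=z$.
- If $\xi>2$ and $b<a$, then $tA>2$, so $\hat y=\sqrt{t/A}<t/\sqrt2$. When $U^*\le3/4$, both children have volume at most $7A/8$, and $\hat y$ grows by a factor of at least $\sqrt{8/7}$. Proposition 5 with $g=b\hat y$ bounds the total for this case by $O(\mathbb E\sum_{\partial\mathcal B}by)=O(Z)$. ∎

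We next show that a fixed fraction of $Z$ comes from closed nodes that had a substantial chance of being open. This avoids losing a factor equal to the depth of the tree.

**Lemma 7.** There is an absolute constant $\varepsilon_0\in(0,1)$ such that both rules satisfy
$$Z\lesssim Y:=\mathbb E\sum_{v\in\partial\mathcal B,\ \xi_v\ge\varepsilon_0}b_vy_v .$$

*Proof.* We first prove
$$Z\lesssim\mathbb E\sum_{v\in\partial\mathcal B}b_vy_v. \tag{5}$$
Nodes with $\xi\le1/2$ are closed with probability at least $1/2$, so their part of $Z$ obeys (5).

For the others, use $g=b\min(y,\sqrt{y/(4a)})$. The minimum is nondecreasing along paths. If $\xi>1/2$, it equals $y/(2\sqrt\xi)<y/\sqrt2$, and it grows by a factor of at least $\sqrt{4/3}$ when $U^*\le3/4$. Such nodes have $z\le2g$ and are open with probability at least $1/2$. Proposition 5 now gives (5).

Next we claim that
$$b_{vi}y_{vi}\le2b_vy_vU_i^{-1/2}.$$
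This is clear if $y_v=t$. Otherwise $y_v\ge\sqrt{2t/A_v}$ and $y_{vi}\le y_v+\sqrt{2t/A_{vi}}$, by (2). The claim then follows from $A_{vi}=U_ia_v+\beta_ib_v\ge U_i\beta_iA_v$.

Since $\xi_{vi}\ge U_i\xi_v$, we obtain
$$q_v\,\mathbb E_v\sum_ib_{vi}y_{vi}\mathbf 1\{\xi_{vi}<\varepsilon_0\}\le4q_vb_vy_v\int_0^{\varepsilon_0/\xi_v}\frac{du}{\sqrt u}\le8\sqrt{\varepsilon_0}\,z_v .$$
The root has $\xi>1$, so summing over $\mathcal B$ and using (5) gives $Z\lesssim Y+8\sqrt{\varepsilon_0}Z$. The hidden constant does not depend on $\varepsilon_0$. As $Z$ is finite, a small enough $\varepsilon_0$ absorbs the last term. ∎

**Corollary 8.** The resetting rule has $Z\lesssim\Lambda(t)$. Consequently $\Gamma(t)\lesssim\Lambda(t)$.

*Proof.* Under either rule, a node with $\xi\ge\varepsilon_0$ satisfies
$$by\le aby^2/\varepsilon_0\le(2t/\varepsilon_0)\,I\,Ah. \tag{6}$$
For the resetting rule, $Ah=1$. Since $\partial\mathcal B$ refines $\partial_t$, (1) gives $Y\le(2/\varepsilon_0)\Lambda(t)$. Also $G_t\subseteq\mathcal B$ and $z\ge b/a$ on $G_t$, so $\Gamma(t)\le Z$. ∎

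**Lemma 9.** If $t=5n/\varphi$, the inheriting rule has $Z\lesssim\sqrt{\ln(2n)}\,\Lambda(t)$.

*Proof.* We bound $Y$. Let $L=\lceil8\ln(5n)\rceil+1$. By (3), $\mathcal B$ has depth greater than $L$ with probability at most $1/(5n)$. The sum defining $Y$ is always at most $t(1-\varphi)\le5n\Gamma(t)$, where the inequality uses the root's term in $\Gamma$. Nodes deeper than $L$ therefore contribute at most $\Gamma(t)$.

Let $v$ be any other node counted in $Y$. Take $w\in\partial_t$ with $w\preceq v$, and let $p$ be the parent of $w$. Write
$$h_v=h_p+\frac{\nu_v}{A_v},\qquad \nu_v=\sum_{w\preceq u\preceq v}\frac{A_v}{A_u}.$$
We have $h_p\le L/A_p$. If $h_p$ is the larger summand, then $y_v\le2\sqrt{tL/A_p}$. Otherwise $A_vh_v\le2\nu_v$ and we apply (6). Thus
$$b_vy_v\lesssim\sqrt L\,b_v\sqrt{t/A_p}+tI_v\nu_v. \tag{7}$$

By (1), a node $p\in G_t$ has a child in $\partial_t$ with conditional probability at most $2\sqrt{s_p/t}$. The first term of (7) therefore has expected sum at most
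$$\sqrt L\;\mathbb E\sum_{p\in G_t}2\sqrt{s_p/t}\;b_p\sqrt{t/A_p}=2\sqrt L\,\Gamma(t).$$

For the second term, fix $w$. Let $m_j(k)=\mathbb E_w\sum I_v\nu_v^j$, summed over all nodes $k$ levels below $w$. We have $\nu_w=1$ and $\nu_{vi}=1+\alpha_i\nu_v$. By (1),
$$\mathbb E_v\sum_i\alpha_iI_{vi}\le I_v\,\mathbb EU^*=\tfrac34I_v .$$
Hence $m_0(k)\le I_w$, and
$$m_1(k+1)\le I_w+\tfrac34m_1(k),\qquad m_2(k+1)\le I_w+\tfrac32m_1(k)+\tfrac34m_2(k).$$
Induction gives $m_1(k)\le4I_w$ and $m_2(k)\le28I_w$.

Summing over the closed nodes of depth at most $L$, we therefore have
$$t\,\mathbb E\sum I_v\nu_v^2\le28(L+1)\Lambda(t),\qquad t\,\mathbb E\sum I_v\le\Lambda(t).$$
By Cauchy–Schwarz, the second term of (7) has expected sum $O(\sqrt L\,\Lambda(t))$. Lemma 7 and the bound $\Gamma(t)\lesssim\Lambda(t)$ complete the proof. ∎

The square root in Lemma 9 cannot be removed. A large obstacle cell that repeatedly loses thin free slices keeps nearly all the credit for them, and so it is sampled too often.

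**Lemma 10.** Fix $d\ge1$. Let $m=n^{1/(d^2+1)}$, $\delta=m^{-d}$, and $S_F=[0,\delta]^d$. For all sufficiently large $n$, with $t=n/\varphi$,
$$\Lambda(t)\lesssim_d\sqrt t,\qquad R_n^{\rm inh}\gtrsim_d\sqrt{t\ln n}.$$
For $d=1$, the same holds for the fixed free space $[0,1/100]$.

*Proof.* In the fixed example put $\delta=1/100$ and $m=n/100$. In both examples $m=n\varphi$ and $\sqrt t=\sqrt m/\varphi$. Call a node a *corner node* if its cell contains $(1,\dots,1)$. All cuts have coordinate at most $\delta$. Hence corner nodes have $A\ge(1-\delta)^d\ge1/2$, and all other nodes have $A\le\delta$.

*Upper bound.* A node of $\partial_t$ has $tI\le ta\le\sqrt{tA}$. The one corner node in $\partial_t$ contributes at most $\sqrt t$. For $d=1$ every other node has $b=0$, so we are done.

For $d\ge2$, let $j=\lceil\frac12\log_2m\rceil$. At most $2^{dj}\le2^d\delta^{-1/2}$ nodes of $\partial_t$ have depth less than $dj$. The non-corner ones contribute at most $2^d\sqrt t$ in total.

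A node with $b>0$ touches some face $\{x_i=1\}$. The expected total free volume of the nodes touching this face is halved at each level cut along axis $i$, and is unchanged at other levels. Nodes of $\partial_t$ with depth at least $dj$ thus contribute at most $td\varphi2^{-j}\le d\sqrt t$.

*Lower bound.* We work in continuous time. Suppose the $j$-th draw from corner nodes is made at depth $k$. Just before it, $F\ge\max(k,1)/2$ and $T\le j$. Its rate is therefore at least $\max(k,1)/(4j)$.

Put
$$k_0=\Bigl\lfloor\frac{\ln m}{100}\Bigr\rfloor,\qquad J_0=\frac{20k_0m^{1/5}}{\varphi},\qquad J=\Bigl\lfloor\frac{\sqrt{tk_0}}{50}\Bigr\rfloor\le n.$$
For the corner node of depth $k_0$, Proposition 1 gives $\mathbb E\ln(\varphi/a)=k_0$. So $a\ge\varphi m^{-1/5}$ with probability at least $19/20$. Given such a tree, reaching depth $k_0$ takes at most $k_0m^{1/5}/\varphi$ corner draws on average. Altogether, with probability at least $9/10$ it takes at most $J_0$.

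Given a tree and coins with this property, the first $J$ corner draws take mean time at most $4J_0^2+4J^2/k_0$. Since $J_0^2=o(t)$, this is at most $t/400$ for large $n$. Markov's inequality now gives three estimates:

- With probability at least $4/5$, there are $J$ corner draws by time $t/40$.
- With probability at least $24/25$, at least half of the first $J$ corner draws collide, because each is free with probability at most $2\varphi\le1/50$.
- With probability at least $19/20$, there are at most $n/2$ free draws by time $t/40$, because their total rate is at most $\varphi$.

All three events hold with probability greater than $1/2$. In that case, if draw $n$ occurs after time $t/40$, the first $n$ draws contain at least $J/2$ collisions. Otherwise they contain at least $n/2\ge J/2$. Hence $R_n^{\rm inh}\ge2K_n\ge J/2$. ∎

The quantity $\Lambda$ also exposes a polynomial cost that no weighting avoids. For $d\ge2$, let $\theta$ be the positive root of
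$$(2\theta+1)(\theta+1)^{d-1}=2^d .$$
At the argument $d/(d+1)$, the $d$ factors on the left have mean $2$ and are not all equal, so their product is less than $2^d$. Thus $d/(d+1)<\theta<1$.

**Lemma 11.** Let $d\ge2$ and $S_O=[\frac13,\frac23]\times[0,1]^{d-1}$. Then $\Lambda(t)\gtrsim_dt^\theta$ for all $t>9/4$.

*Proof.* Since $\varphi^{-2}=9/4$, Corollary 8 reduces the claim to a bound on $\Gamma(t)$. A cell with $b>0$ is the product of an interval $[\frac13-\ell,\frac23+r]$ and a box of $(d-1)$-dimensional volume $\omega$. For such a cell,
$$s=\frac{1/3+\ell+r}{\omega(\ell+r)^2},\qquad \frac ba=\frac1{3(\ell+r)}\ge\tfrac13\,g\,s^\theta,\qquad\text{where } g=\omega^\theta(\ell r)^{\theta-1/2}.$$
The value $s$ increases along paths of these cells, so such a cell is in $G_t$ exactly when $s<t$.

A cut along the first axis leaves one such child, with $\ell$ or $r$ multiplied by a uniform variable $V$. Any other cut leaves two, with $\omega$ multiplied by $V$ and $1-V$. The expected sum of $g$ is multiplied by $2/(2\theta+1)$ in the first case and by $2/(\theta+1)$ in the second. Over $d$ levels these factors have product one.

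Define a Markov chain that follows one such cell at each level. On first-axis steps it chooses $\ell$ or $r$ with the original probabilities and multiplies it by a variable $V$ with density $(\theta+\frac12)V^{\theta-1/2}$. On other steps it multiplies $\omega$ by a variable $V$ with density $(\theta+1)V^\theta$. Write $\tilde{\mathbb E}$ for its expectation. By induction, for every function $\chi\ge0$,
$$\mathbb E\sum_{\operatorname{depth}v=k,\ b_v>0}g_v\chi(s_v)=\lambda_k\,\tilde{\mathbb E}\chi(s_k),$$
where $\lambda_k>0$ is periodic in $k$. Therefore
$$\Gamma(t)\gtrsim_d\tilde{\mathbb E}\sum_ks_k^\theta\,\mathbf 1\{s_k<t\}.$$

In any $d$ consecutive steps, $s_k$ at least doubles with conditional probability at least $2^{-\theta-1}\ge1/4$. It thus tends to infinity and spends at most $4d$ steps on average in any interval $[x,2x)$.

Also $s_{k+1}\le s_k/V^2$, and $V\le x$ has probability at most $x$. So $s_{k+1}\ge t$ has conditional probability at most $\sqrt{s_k/t}$. The probability of jumping over $[\eta t,t)$ is then at most
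$$4d\sum_{i\ge0}\sqrt{\eta2^{-i}}\le14d\sqrt\eta .$$
Take $\eta=(28d)^{-2}$. As $s_0=9/4<t$, the chain visits $[\eta t,t)$ with probability at least $1/2$. ∎

**Corollary 12.** For this wall and all sufficiently small $\varepsilon$, every tree sampler with $\mathbb Ee_{n+1}\le\varepsilon$ has
$$K_n\gtrsim_d\varepsilon^{-\theta/(1-\theta)},\qquad\text{where }\frac{\theta}{1-\theta}>d .$$

*Proof.* Lemma 2 gives $K_n\ge\Lambda(t)-t\varepsilon$. Apply Lemma 11 with $t$ a small multiple, depending on $d$, of $\varepsilon^{-1/(1-\theta)}$. ∎

By comparison, one can test the center of every cell in a grid of mesh proportional to $\varepsilon$ and sample uniformly from the cells that pass. For this wall, that reaches error $\varepsilon$ with $O_d(\varepsilon^{-d})$ checks.

**Theorem 13.** There is an absolute constant $C$ such that, for every $d\ge1$, every measurable $S_F\subset[0,1]^d$ of volume $\varphi\in(0,1)$, and every $n\ge1$,
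$$\tfrac23\Lambda(n/\varphi)\le R_n^*\le R_n^{\rm res}\le C\Lambda(n/\varphi),\qquad R_n^{\rm inh}\le C\sqrt{\ln(2n)}\;R_n^* .$$
For every fixed $d$, as $n\to\infty$,
$$\sup_{S_F}\frac{R_n^{\rm inh}}{R_n^*}=\Theta\bigl(\sqrt{\ln n}\bigr).$$

*Proof.* The lower bound on $R_n^*$ is Lemma 2. Put $t=5n/\varphi$, so that $\Lambda(t)\le5\Lambda(n/\varphi)$.

If $t\le\varphi^{-2}$, then $\varphi\le1/5$ and $\partial_t$ is the root alone. In this case $\Lambda(t)=5n(1-\varphi)\ge4n$, while every sampler has $R_n\le2n$.

Otherwise Lemmas 3 and 6 give $R_n\lesssim Z$ for both rules, and Corollary 8 and Lemma 9 bound $Z$. Finally, Lemma 10 and the bound $R_n^*\le C\Lambda(n/\varphi)$ give the lower bound on the supremum. ∎

## IV. Summary

On the kd-tree of collision-free samples, the least cumulative expected $L^1$ error over $n$ draws is of order $\Lambda(n/\varphi)$ for every measurable free space of positive volume. The weights $A_v/(1+c_v)$ attain this order without any knowledge of the obstacles. The weights of [1], [2] miss it by a worst-case factor of order exactly $\sqrt{\log n}$ in each fixed dimension. Any larger improvement must change where the tree is cut or how points are drawn inside a leaf.
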